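# Linear Selection of Flows of Strang's Type on a Transitive Network

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Strang [20] studied the max-flow problem in which the source and the sink are replaced by a distribution $f$ of sources and sinks. Muku and Yamasaki [15] extended his duality theorem to infinite networks, and also treated the flow of least energy with the same $f$. The flow of least energy depends linearly on $f$, while a maximal flow in general does not.

We ask whether flows which are maximal up to a constant factor can be chosen linearly in $f$ on an infinite network. We shall answer this for transitive networks with one end and unit capacities. When the answer is negative, we shall estimate how the factor grows with the number of nodes which carry $f$.

Let $G=\{X,Y,K\}$ be a connected, locally finite graph without self-loops or multiple arcs, with node set $X$, arc set $Y$ and incidence matrix $K$. Every arc has capacity 1. As in [15], $L_0(X)$ and $L_0(Y)$ are the spaces of finitely supported real functions, $Sf$ is the support of $f$, and $\varphi_A$ is the characteristic function of $A$. Put $\delta_x=\varphi_{\{x\}}$ and
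$$\partial w(x)=\sum_{y}K(x,y)w(y),\qquad \nabla u(y)=\sum_xK(x,y)u(x),\qquad f(A)=\sum_{x\in A}f(x).$$
Denote by $q(A)$ the number of arcs joining $A$ to $X-A$.

For $B\subset X$, let $\mathbf S(B)$ be the space of all $f\in L_0(X)$ with $Sf\subset B$ and $f(X)=0$. For nonzero $f\in\mathbf S(X)$, the max-flow problem of [15; Section 3] reads:

(1.1) Find $M(f)=\sup\{t;\ \partial w=tf \text{ for some } w\in L_0(Y) \text{ with } \|w\|_\infty\le1\}$.

Thus $\|f\|:=1/M(f)=\inf\{\|w\|_\infty;\ w\in L_0(Y),\ \partial w=f\}$ is a norm.

A *linear selection* on $B$ is a linear map $L:\mathbf S(B)\to L_0(Y)$ with $\partial Lf=f$. Its *loss* is the least $\lambda\le\infty$ such that $\|Lf\|_\infty\le\lambda\|f\|$ for all $f$. A multiple of $Lf$ is then feasible for (1.1) with $t\ge M(f)/\lambda$. Our problem is:

(1.2) Find the infimum $\lambda(B)$ of the losses of linear selections on $B$, and $\lambda(n)=\sup\{\lambda(B);\ |B|\le n\}$.

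We call $G$ *transitive* if the automorphisms of the unoriented graph act transitively on $X$. In this case let $\Delta$ be the degree and $V(r)$ the number of nodes in a closed ball of radius $r$ for the graph distance $\rho$. An infinite network has *one end* if $q(A)<\infty$ implies that $A$ or $X-A$ is finite. It is *amenable* if $\inf q(A)/|A|=0$ over the nonempty finite sets $A$.

THEOREM 1.1. *Let $G$ be transitive with one end. There exists a linear selection on $X$ with finite loss if and only if $G$ is not amenable.*

Transitivity cannot be dropped, since a one-way infinite path has a selection with loss 1.

To state the estimates, let $A$ range over the nonempty finite sets and put
$$h(r)=\min\Big\{\frac{q(A)}{|A|};\ |A|\le V(r)\Big\},\qquad k(r)=\min\Big\{\frac{q(A)}{|A|};\ A\text{ lies in a ball of radius } r\Big\},$$
$$\Phi(n)=\max\Big\{\frac{|A|}{q(A)};\ |A|\le n\Big\},\qquad \Psi(n)=\sup\Big\{\frac{|A|}{q(A)};\ q(A)\le n\Big\}.$$
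We put $\Psi(n)=0$ if there is no such set. The letters $c_1,c_2,\dots$ denote positive absolute constants.

THEOREM 1.2. *Let $G$ be transitive and amenable with one end. Then for $n\ge2$,*
$$\frac{c_1}{\Delta^2}\sum_{1\le r\le\Phi(n)}h(r)\ \le\ \lambda(n)\ \le\ c_2\sum_{0\le r\le\Psi(n)}k(r).$$
*In particular $\lambda(n)\ge c_3\Delta^{-2}\log\Phi(n)$.*

The two sums have the same order for the following Cayley graphs (Section 6).

| Group | Order of $\lambda(n)$ |
|---|---|
| polynomial growth of degree at least 2 | $\log n$ |
| $\mathbb Z_2\wr\mathbb Z^d$ with $d\ge2$, standard generators | $(\log n)^{(d-1)/d^2}$ |
| polycyclic of exponential growth, $BS(1,m)$ with $m\geq2$, $\mathbb Z_2\wr\mathbb Z$ | $\log\log n$ |

We do not claim that the two sums always have the same order. The method also applies to finite networks.

THEOREM 1.3. *Let $G$ be finite and transitive, with $n$ nodes and diameter $D$. If $R$ is a positive integer with $2(D+1)V(R)<n$, then*
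$$\frac{c_1}{\Delta^2}\sum_{r=1}^Rh(r)\ \le\ \lambda(X)\ \le\ c_2\sum_{r=0}^Dk(r).$$
*Whenever $n\ge3D$, we have $\lambda(X)\ge c(\Delta)\log\log(n/D)$ with $c(\Delta)>0$. This order is attained by a family of degree 3.*

On finite networks a linear selection is known as a linear oblivious routing. Räcke [17] proved that $\lambda(X)=O(\log|X|)$ for every finite network. This order is attained by grids [2], [14], and by expanders of bounded degree, by the distance count of [12]. On edge-transitive graphs the flow of least energy has loss $O(\log^2|X|)$ [18]. The related invariant projections on tori and Hamming graphs are studied in [8]. In the continuous case, Bourgain and Brezis [5] showed that the divergence has no bounded linear right inverse from $L^d$ to $L^\infty$ on the $d$-torus, $d\ge2$.

These lower bounds concern particular geometries. As far as we know, no lower bound was available for general amenable or finite transitive networks, and the last two lines of the table are new.

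Our lower estimate sums random signed measures of many scales against a single cut. This idea was used for the transportation norm on grids by Gartland, Ostrovskii, Rabani and Young [10], following the use of Sobolev inequalities in [16]. Here there are no dyadic cubes and the volume need not be doubling, so the scales must be separated and weighted by isoperimetry. Our upper estimate uses random partitions in the manner of [1] and [6].

## 2. Cuts and balls in a transitive network

Call a nonempty finite set $A$ *small* if $|A|\le|X|/2$. This is no restriction when $X$ is infinite. If $G$ is finite or has one end, every finite cut has a small side. The max-flow min-cut theorem [15; Theorems 1.1 and 3.5] then takes the form

(2.1) $\qquad\|f\|=\sup\{|f(A)|/q(A);\ A\text{ small}\}\quad$ for $f\in\mathbf S(X)$.

In particular $\|f\|\le\|w\|_\infty$ whenever $\partial w=f$, even if $w$ has infinite support.

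We recall some standard facts (see [11], [19] and [13; Chapter 8]). An infinite transitive network has one, two or infinitely many ends. It has two ends exactly when $V(r)=O(r)$, and it is then quasi-isometric to $\mathbb Z$. If it has infinitely many ends, it is not amenable. A transitive network which is finite or amenable satisfies the *mass transport principle*: if $F\ge0$ and $F(gx,gz)=F(x,z)$ for every automorphism $g$, then

(2.2) $\qquad\sum_zF(x,z)=\sum_zF(z,x)$.

In Sections 2–4 we assume that $G$ is transitive, and that it is either finite, or amenable with one end. In the latter case the sizes of the spheres are unbounded.

If the spheres of radius $r$ are nonempty, let $p_r(x,\cdot)$ be the uniform probability on the sphere of radius $r$ about $x$. By transitivity $p_r$ is symmetric.

LEMMA 2.1. *For every finite $A$, we have $\sum_{x\in A}\sum_{z\notin A}p_r(x,z)\le r\,q(A)$.*

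PROOF. Given $x$, choose $z$ according to $p_r(x,\cdot)$, and then choose uniformly a geodesic $\gamma$ from $x$ to $z$. Let $F_i(x,v)$ be the probability that $\gamma(i)=v$. By (2.2), $\sum_xF_i(x,v)=1$.

If $x\in A$ and $z\notin A$, then for some $i<r$ the node $\gamma(i)$ lies in $A$ and has a neighbour outside $A$. There are at most $q(A)$ such nodes. Summing over these nodes and over $i$ gives the inequality.

The next lemma is a form of the inequality of Coulhon and Saloff-Coste [7].

LEMMA 2.2. *For every small $A$ and every integer $t\ge0$,*
$$q(A)\ge\frac{\min\{|A|,V(t)\}}{6(2t+1)}.$$
*In particular $h(r)\ge1/(12r+6)$ if $V(r)\le|X|/2$.*

PROOF. Put $\ell=2t+1$ and $m=\lceil2|A|/V(t)\rceil$. A ball of radius $m\ell$ either equals $X$ or contains $m$ disjoint balls of radius $t$ centred on a geodesic. In both cases $V(m\ell)\ge2|A|$.

The uniform probability on this ball about $x$ is a convex combination of the $p_r(x,\cdot)$ with $r\le m\ell$, and the coefficients do not depend on $x$. Lemma 2.1 therefore gives $|A|/2\le m\ell\,q(A)$. It remains to note that $m\le3\max\{1,|A|/V(t)\}$.

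We also need superlinear growth at each single scale. A similar use of branching geodesics is found in [3].

LEMMA 2.3. *Put $\ell=2t+1$. If some sphere has more than $2V(7\ell)$ nodes, then $V(7t+3)\ge8V(t)$.*

PROOF. Let the sphere have centre $o$ and radius $T$. It contains three nodes at mutual distances greater than $7\ell$. Let $\gamma_1,\gamma_2,\gamma_3$ be geodesics from $o$ to these nodes. Let $\tau$ be the last time at which two of them, say $\gamma_1$ and $\gamma_2$, satisfy $\rho(\gamma_1(\tau),\gamma_2(\tau))<\ell$. The triangle inequality gives $T>\tau+3\ell$.

If $\tau\ge2\ell$, take the nodes
$$\gamma_1(\tau+i\ell)\ \ (-2\le i\le3),\qquad\gamma_2(\tau+\ell),\qquad\gamma_2(\tau+2\ell).$$
They lie within $3\ell$ of $\gamma_1(\tau)$. If $\tau<2\ell$, take the nodes
$$o,\qquad\gamma_1(\ell),\qquad\gamma_a(2\ell),\ \gamma_a(3\ell)\ \ (a=1,2,3).$$
They lie within $3\ell$ of $o$.

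In each case we have eight nodes at mutual distances at least $\ell$. Indeed, for two of them either the distances from $o$ differ by at least $\ell$, or these distances are equal and exceed $\tau$. The balls of radius $t$ about the eight nodes are disjoint and lie in a ball of radius $3\ell+t=7t+3$.

## 3. Lower estimate of the loss

In this section we fix a nonempty finite set $B$ and a positive integer $R$ such that

(3.1) $\qquad R\,q(B)\le|B|$, and some sphere has more than $2V(R)$ nodes.

These conditions imply $\Delta\ge3$ and $|B|\ge2$, so that $\lambda(B)\ge1$.

Put $m(y)=1$ on the arcs with both ends in $B$, $m(y)=R$ on the arcs with exactly one end in $B$, and $m(y)=0$ elsewhere. Then

(3.2) $\qquad\sum_ym(y)\le\Delta|B|/2+|B|\le\Delta|B|$.

Let $1\le r\le R/7$. Give every node $x$ a uniform label in $[0,1]$, a uniform sign $\sigma_x=\pm1$ and a partner $x'$ with law $p_r(x,\cdot)$, all independently. Call $x$ a *centre* if its label is the least in the ball of radius $2r$ about $x$. This has probability $1/V(2r)$, and distinct centres are more than $2r$ apart.

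Let $Z$ be the set of centres $x$ with $x,x'\in B$, and define
$$f_r=\frac{V(2r)}r\sum_{x\in Z}\sigma_x(\delta_x-\delta_{x'}),\qquad u_r=\varphi_B\sum_{x\in Z}\sigma_x\,(r-\rho(x,\cdot))^+ .$$
The random function $f_r$ takes finitely many values, all in $\mathbf S(B)$. We write $E$ for the expectation and $\langle u,f\rangle=\sum_xu(x)f(x)$.

LEMMA 3.1. *We have $|\nabla u_r|\le m$ and $E\langle u_r,f_r\rangle\ge\frac67|B|$. For every finite $A$,*

(3.3) $\qquad E|f_r(A)|\le\min\big\{2|A|/r,\ [\,2q(A)V(2r)/r\,]^{1/2}\big\}$.

PROOF. An arc meets the support of at most one function $(r-\rho(x,\cdot))^+$ with $x\in Z$. Hence the sum in the definition of $u_r$ is 1-Lipschitz and has absolute value at most $r$. This gives $|\nabla u_r|\le m$.

On averaging $\langle u_r,f_r\rangle$ over the signs, only the diagonal terms remain, and each equals $V(2r)$. By Lemma 2.1 and (3.1),
$$E\langle u_r,f_r\rangle=V(2r)E|Z|=\sum_{x,z\in B}p_r(x,z)\ge|B|-r\,q(B)\ge\tfrac67|B|.$$

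Let $N$ be the number of $x\in Z$ such that exactly one of $x,x'$ lies in $A$. Averaging first over the signs and using Schwarz's inequality, we get $E|f_r(A)|\le r^{-1}V(2r)E\sqrt N$. By the symmetry of $p_r$ and Lemma 2.1,
$$EN\le2\min\{|A|,\ r\,q(A)\}/V(2r).$$
Since $N$ is a nonnegative integer, $E\sqrt N\le\min\{EN,\sqrt{EN}\}$. This proves (3.3).

Next we add up the scales. Assume $R\ge7$ and let $J$ be the largest integer with $7^{J+1}\le R$. Put
$$r_j=7^j,\qquad t_j=(7^j-1)/2,\qquad s_j=V(t_j)/7^j,\qquad\eta_j=h(t_{j+1}).$$
Since $t_{j+1}=7t_j+3$, Lemma 2.3 and (3.1) give

(3.4) $\qquad s_{j+1}\ge\frac87s_j\quad(0\le j\le J)$.

The sequence $\eta_j$ is nonincreasing and bounded by $\Delta$. Define the nonnegative weights
$$a_j=r_j(\eta_j-\eta_{j+1})\quad(0\le j<J),\qquad a_J=r_J\eta_J.$$

LEMMA 3.2. *For every small $A$, we have $\sum_{j=0}^Ja_jE|f_{r_j}(A)|\le c_4\Delta\,q(A)$.*

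PROOF. First consider the indices $j$ with $V(t_{j+1})\ge|A|$. If there are any, let $i$ be the least. By the first bound in (3.3), they contribute at most
$$2|A|\sum_{j\ge i}a_j/r_j=2|A|\eta_i\le2q(A).$$

For the other indices we use the growth of balls. If $t\le t_{j+1}$, the definition of $\eta_j$, applied to a ball of radius $t$, gives
$$\eta_jV(t)\le\Delta\,(V(t+1)-V(t)).$$
Note that $3r_j\le t_{j+1}$, and that $(1+a)^r\ge2^{ar}\ge(ar)^2/4$ for $0\le a\le1$. Hence
$$V(t_{j+1})\ge(1+\eta_j/\Delta)^{r_j}V(2r_j)\ge\Big(\frac{r_j\eta_j}{2\Delta}\Big)^2V(2r_j).$$
Since $a_j\le r_j\eta_j$, the second bound in (3.3) yields
$$a_jE|f_{r_j}(A)|\le2\Delta\,[\,14\,q(A)\,s_{j+1}]^{1/2}.$$
If $V(t_{j+1})<|A|$, then $s_{j+1}\le6q(A)$ by Lemma 2.2. By (3.4), the sum over these indices is at most
$$2\Delta\sqrt{84}\,q(A)\sum_{i\ge0}(7/8)^{i/2}.$$
This completes the proof.

THEOREM 3.3. *Under Condition (3.1), $\lambda(B)\ge c_1\Delta^{-2}\sum_{r=1}^Rh(r)$.*

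PROOF. Since $h\le\Delta$ and $\lambda(B)\ge1$, we may assume $R\ge7$. Let $L$ be a linear selection on $B$ with loss $\lambda$. For a fixed arc $y$, put
$$g=\sum_ja_jE\big[\operatorname{sign}\big((Lf_{r_j})(y)\big)\,f_{r_j}\big]\in\mathbf S(B).$$
By Lemma 3.2 and (2.1), $\|g\|\le c_4\Delta$. The linearity of $L$ gives
$$\sum_ja_jE|(Lf_{r_j})(y)|=(Lg)(y)\le c_4\Delta\lambda .$$

On the other hand, $\langle u_r,f_r\rangle=\sum_y\nabla u_r(y)(Lf_r)(y)$. By Lemma 3.1 and (3.2),
$$\tfrac67|B|\sum_ja_j\le\sum_ym(y)\sum_ja_jE|(Lf_{r_j})(y)|\le c_4\Delta^2\lambda|B|.$$
Summation by parts gives $\sum_ja_j\ge\frac67\sum_j7^j\eta_j$. Therefore $\sum_j7^j\eta_j\le2c_4\Delta^2\lambda$.

Finally, split the range $1\le r\le R$ at $t_1=3,t_2,\dots,t_{J+1}$. Since $h$ is nonincreasing and $R<7^{J+2}$,
$$\sum_{r=1}^Rh(r)\le2\Delta+49\sum_{j=0}^J7^j\eta_j\le(2+98c_4)\Delta^2\lambda .$$
This completes the proof.

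If $G$ is infinite, choose $B$ with $|B|\le n$ and $|B|/q(B)=\Phi(n)$, and put $R=\lfloor\Phi(n)\rfloor$. Then (3.1) holds unless $R=0$, in which case there is nothing to prove. Together with Lemma 2.2, this gives both lower estimates of Theorem 1.2.

If $G$ is finite, take $B=X$. Some sphere has at least $n/(D+1)$ nodes, so the first lower estimate of Theorem 1.3 follows. Since $V(R)\le\Delta^{R+1}$, we can take $R$ of order $\log(n/D)/\log\Delta$ when $n/D$ is large. Lemma 2.2 then gives $\lambda(X)\ge c(\Delta)\log\log(n/D)$. For bounded $n/D$ this follows from $\lambda(X)\ge1$.

## 4. Upper estimate of the loss

We write $x\sim x'$ for adjacent nodes.

LEMMA 4.1. *For every integer $r\ge0$ there is a random map $b:X\to X$, whose law is invariant under automorphisms, such that for all $x$,*
$$\rho(x,b(x))\le2r,\qquad\sum_{x'\sim x}\Pr(b(x)\ne b(x'))\le2k(r).$$

PROOF. Let $A$ attain $k(r)$, and let $\mathcal A$ be the family of its images under automorphisms. Every node lies in the same finite number $\nu$ of members of $\mathcal A$. Give each member a uniform label in $[0,1]$ and a uniformly chosen marked node in it, all independently. Let $b(x)$ be the marked node of the member with least label among those containing $x$.

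Let $e(x,x')$ be the number of members containing $x$ but not $x'$. Then $e(x,x')=e(x',x)$. If the member with least label among those meeting $\{x,x'\}$ contains both nodes, then $b(x)=b(x')$. Hence
$$\Pr(b(x)\ne b(x'))\le2e(x,x')/\nu.$$
Apply (2.2) to
$$F(x,v)=|A|^{-1}\sum_{A'\in\mathcal A;\ x,v\in A'}|\{x'\sim x;\ x'\notin A'\}|.$$
We obtain $\sum_{x'\sim x}e(x,x')=\nu\,q(A)/|A|=\nu k(r)$, and the lemma follows.

LEMMA 4.2. *Let $G$ have one end. Let $\psi\in L_0(X)$ be nonnegative, and let $\kappa>0$ satisfy $\psi(A)\le\kappa q(A)$ for all finite $A$. Then there exist $\pi\in L_0(X)$ and $\omega_z\in L_0(Y)$ for $z\in S\psi$ such that*
$$\partial\omega_z=\delta_z-\pi,\qquad\sum_z\psi(z)|\omega_z|\le2\kappa\quad\text{on }Y.$$

PROOF. Fix a positive integer $N\ge\psi(X)/\kappa$. Since $G$ has one end, every finite set lies in a finite set with connected complement. We can therefore choose successively finite sets $S\psi\subset X_1\subset\dots\subset X_{N+1}$ and finite connected subgraphs $H_i$ in $X_{i+1}-X_i$, such that $H_i$ contains all outer neighbours of $X_i$. Fix a node $o_i$ of $H_i$.

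Identify $X-X_i$ to one node. By the finite max-flow min-cut theorem [15; Theorem 1.1] and path decomposition, we can send the amount $\psi(z)$ from each $z$ to this node along weighted paths, with total weight at most $\kappa$ on each arc. In $G$ these paths end in $H_i$. Continue them to $o_i$ along simple paths in $H_i$.

Reverse the paths which start at $z$, and divide their weights by $\psi(z)$. This gives a flow $\omega_z^i$ with $\partial\omega^i_z=\delta_z-\delta_{o_i}$. The sum $\sum_z\psi(z)|\omega_z^i|$ is at most $\psi(X)$ on $H_i$ and at most $\kappa$ elsewhere. Since the $H_i$ are disjoint, $\omega_z=N^{-1}\sum_{i=1}^N\omega^i_z$ has the required properties.

THEOREM 4.3. *Let $R=\Psi(n)$ if $G$ is infinite, and $R=D$ if $G$ is finite. If $|B|\le n$, then $\lambda(B)\le102\sum_{0\le r\le R}k(r)$.*

PROOF. In the infinite case $V(t)/(2t+1)$ is unbounded, so $R<\infty$ by Lemma 2.2. Put $S=\sum_{0\le r\le R}k(r)$ and $k_j=k(2^j-1)$. Let $J$ be the least nonnegative integer with $2^J-1\ge R$. Since $k$ is nonincreasing,

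(4.1) $\qquad\sum_{j<J}2^jk_j\le2S,\qquad Rk_J\le S,\qquad\Delta=k(0)\le S$.

Let $b_0,\dots,b_J$ be independent maps given by Lemma 4.1 for the radii $2^j-1$. Note that $b_0$ is the identity. Let $\gamma[x,z]$ be the average of the unit flows along the geodesics from $z$ to $x$. Put
$$\theta_x=E\sum_{j<J}\gamma[b_j(x),b_{j+1}(x)],\qquad P(x,z)=\Pr(b_J(x)=z).$$
Then $\theta_x\in L_0(Y)$ and $\partial\theta_x=\delta_x-P(x,\cdot)$.

The $j$-th term in the sum has $\ell^1$-norm at most $6\cdot2^j$. It is the same for $x$ and $x'$ unless $b_j$ or $b_{j+1}$ separates them. By Lemma 4.1 and (4.1),
$$\sum_{x'\sim x}\sum_y|\theta_x(y)-\theta_{x'}(y)|\le48\sum_{j<J}2^jk_j\le96S,$$
$$\sum_{x'\sim x}\sum_z|P(x,z)-P(x',z)|\le4k_J.$$

Apply (2.2) to the two invariant functions
$$F(x,v)=\sum_{x'\sim x}\ \sum_{y\text{ incident to }v}|\theta_x(y)-\theta_{x'}(y)|,\qquad F'(x,v)=\sum_{x'\sim x}|P(x,v)-P(x',v)|.$$
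Their sums over $v$ are at most $192S$ and $4k_J$, and hence so are their sums over $x$. In the latter sums each adjacent pair occurs twice. Thus, summing over unordered adjacent pairs, we have for every $y$ and $z$
$$\sum_{\{x,x'\}}|\theta_x(y)-\theta_{x'}(y)|\le96S,\qquad\sum_{\{x,x'\}}|P(x,z)-P(x',z)|\le2k_J.$$

For $f\in\mathbf S(B)$ put $L_1f=\sum_xf(x)\theta_x$ and $fP=\sum_xf(x)P(x,\cdot)$. Writing $f=\partial w$ with $w\in L_0(Y)$ and summing by parts, we obtain

(4.2) $\qquad\partial L_1f=f-fP,\qquad\|L_1f\|_\infty\le96S\|f\|,\qquad\|fP\|_\infty\le2k_J\|f\|$.

If $G$ is finite, then $k_J=0$, and $L_1$ is the required selection.

Let $G$ be infinite. Since $|f|\le\Delta\|f\|\varphi_B$, we have $|fP|\le\|f\|\psi$, where
$$\psi=\min\{2k_J,\ \Delta\,\varphi_BP\}.$$
If $q(A)\ge n$, then $\psi(A)\le\Delta n\le\Delta q(A)$. If $q(A)<n$, then $\psi(A)\le2k_J|A|\le2k_JR\,q(A)$. By (4.1), Lemma 4.2 applies with $\kappa=3S$. Put
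$$Lf=L_1f+\sum_z(fP)(z)\,\omega_z .$$
Since $(fP)(X)=0$, we have $\partial Lf=f$. By (4.2), $\|Lf\|_\infty\le102S\|f\|$. This completes the proof.

Theorem 1.2 and the estimates of Theorem 1.3 are now proved.

## 5. Non-amenable networks

LEMMA 5.1. *Let $G$ be infinite with degrees at most $\Delta$. Assume that $q(A)\ge\alpha|A|$ for all finite $A$, where $\alpha>0$. Then there are functions $\theta_z$ on $Y$ for $z\in X$, each tending to $0$ at infinity, such that $\partial\theta_z=\delta_z$ and $\sum_z|\theta_z|\le1/\alpha$.*

PROOF. Identify the complement of a finite set to one node, apply the finite max-flow min-cut theorem, and pass to a pointwise limit along an exhaustion. This gives $w$ with $\partial w=1$ on $X$ and $|w|\le1/\alpha$ (cf. [4]).

Orient the arcs so that $w\ge0$, and let $y^+$ be the terminal node of $y$. The inflow $I(x)$ at $x$ exceeds the outflow by 1, and $I(x)\le\Delta/\alpha$.

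Consider the walk which, at $x$, stops with probability $1/I(x)$ and leaves along an outgoing arc $y$ with probability $w(y)/I(x)$. Let $H(x,z)$ be the probability that the walk from $x$ stops at $z$. Then
$$I(x)H(x,z)=\delta_z(x)+\sum_{y\text{ leaving }x}w(y)H(y^+,z).$$
Hence $\theta_z(y)=w(y)H(y^+,z)$ satisfies $\partial\theta_z=\delta_z$ and $\sum_z|\theta_z|\le w$. Finally, $H(x,z)\le(1-\alpha/\Delta)^{\rho(x,z)}$, so $\theta_z$ tends to 0 at infinity.

PROOF OF THEOREM 1.1. If $G$ is amenable, then $\Phi(n)\to\infty$, and $\lambda(n)\to\infty$ by Theorem 1.2. A selection on $X$ restricts to every $B$, so its loss is infinite.

Let $G$ be non-amenable, and put $\tilde Lf=\sum_zf(z)\theta_z$ with $\theta_z$ as in Lemma 5.1. Then $\partial\tilde Lf=f$ and $\|\tilde Lf\|_\infty\le\|f\|_\infty/\alpha$. It remains to make the supports finite.

Enumerate $X=\{z_0,z_1,\dots\}$. For $i\ge1$ write
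$$\theta_{z_i}-\theta_{z_0}=w_i+w_i',\qquad w_i\in L_0(Y),\quad\|w_i'\|_\infty<2^{-i-1}.$$
Then $\partial w_i'\in\mathbf S(X)$, and $\|\partial w_i'\|<2^{-i-1}$ by (2.1). Choose $w_i''\in L_0(Y)$ with $\partial w_i''=\partial w_i'$ and $\|w_i''\|_\infty<2^{-i-1}$.

The map $Lf=\sum_{i\ge1}f(z_i)(w_i+w_i'')$ is a linear selection on $X$, and $\|Lf-\tilde Lf\|_\infty\le\|f\|_\infty$. Since $\|f\|_\infty\le\Delta\|f\|$, its loss is at most $\Delta(1+1/\alpha)$. This completes the proof.

REMARK 5.2. Suppose that flows of infinite support are admitted, both in (1.1) and in the selections, as in [15; Problem (1.1)]. Then an infinite transitive network has no selection of finite loss exactly when it is amenable and has one end.

Indeed, Section 3 did not use the finiteness of the support of $Lf$, and $\tilde L$ serves for every non-amenable network. In the remaining case there are two ends, and all nodes lie within a bounded distance of a two-way infinite geodesic. Move each value $f(x)$ along a fixed shortest path to the geodesic, and then route along the geodesic. The first flow is bounded by a constant times $\|f\|_\infty$. Each value of the second has the form $\pm f(A)$ with $A$ finite and $q(A)$ bounded.

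For flows of finite support, we leave open the case of infinitely many ends.

## 6. Examples

We write $\asymp$ for equality up to factors depending only on the network, for large values of the variable. The infinite networks below are amenable and have superlinear growth, so they have one end. Note that $\Phi(V(r))\ge1/k(r)$.

EXAMPLE 6.1. Let $G$ be transitive with $V(r)\asymp r^d$, where $d\ge2$. Among the balls with radii between $r/2$ and $r$, one has $q(A)/|A|=O(1/r)$. Hence $h(r)\asymp k(r)\asymp1/r$ by Lemma 2.2.

The same lemma bounds $q(A)$ below by a multiple of $|A|^{1-1/d}$. Thus $\Phi(n)\asymp n^{1/d}$ and $\Psi(n)=O(n^{1/(d-1)})$. By Theorem 1.2, $\lambda(n)\asymp\log n$.

EXAMPLE 6.2. Let $G$ be transitive with exponential growth and $k(r)=O(1/r)$. By [21], this holds for the Cayley graphs of polycyclic groups of exponential growth, of the Baumslag–Solitar groups $BS(1,m)$ with $m\ge2$, and of $\mathbb Z_2\wr\mathbb Z$.

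Again $h(r)\asymp k(r)\asymp1/r$. Lemma 2.2 gives $|A|/q(A)=O(\log(|A|+1))$, so that $\Phi(n)\asymp\log n$ and $\Psi(n)=O(\log n)$. Hence $\lambda(n)\asymp\log\log n$.

EXAMPLE 6.3. Let $G$ be the Cayley graph of $\mathbb Z_2\wr\mathbb Z^d$, $d\ge2$, in which a step either moves the marker or switches the lamp at the marker. By Erschler's theorem [9],
$$|A|/q(A)=O\big((\log(|A|+1))^{1/d}\big).$$
The elements whose marker and lit lamps lie in a cube of side $m$ about the origin form a set of size $m^d2^{m^d}$. This set has $q(A)/|A|=O(1/m)$ and lies in a ball of radius $O(m^d)$.

Since $V(r)\le\Delta^{r+1}$, it follows that $h(r)\asymp k(r)\asymp r^{-1/d}$ and $\Phi(n)\asymp\Psi(n)\asymp(\log n)^{1/d}$. Therefore
$$\lambda(n)\asymp\big((\log n)^{1/d}\big)^{1-1/d}=(\log n)^{(d-1)/d^2}.$$

EXAMPLE 6.4. The corresponding Cayley graph of the finite group $\mathbb Z_2\wr\mathbb Z_m$, $m\ge3$, has degree 3, $n=m2^m$ nodes and diameter $D\le3m$. Confining the marker and the lit lamps to an interval of length $i\le m$ gives $k(3i)\le2/i$. By Theorem 4.3,
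$$\lambda(X)=O(\log m)=O(\log\log(n/D)).$$
This proves the last assertion of Theorem 1.3.
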